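# Heuristic Learnability from a Matrix of Labels

Claude

*Autonomous unpublished manuscript*

**Abstract**

How much work does it take to turn a cryptographic adversary into a learner? Nanashima (COLT 2021) proved that an efficiently evaluated class that is not heuristic PAC (heurPAC) learnable yields an auxiliary-input one-way function, and that hardness on a sampleable distribution yields an infinitely-often one-way function. We give one short, self-contained proof of both statements. Our function lists the values of $m$ concepts on $m$ examples. The learner writes its own labels into a random row, asks the inverter for a preimage, and returns the concept found in that row. The analysis needs only the union bound and $1-t\le e^{-t}$. It uses no pseudorandom generator, hybrid argument, XOR lemma, or distributional inverter. The resulting learner is also proper. As a supplement, we prove the junta theorem of the same paper by a dimension count, which extends it from $k=\Omega(\log n)$ to $k=(\log n)^{\Omega(1)}$.

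**Keywords:** PAC learning, average-case learnability, one-way functions, Occam's razor.

## 1. Introduction

Why should the absence of cryptography make learning easy? Valiant (1984) observed that pseudorandom functions are hard to learn. Impagliazzo and Levin (1990) and Blum et al. (1994) began the study of the converse for random targets. Nanashima (2021) established a strong converse: if auxiliary-input one-way functions do not exist, then every efficiently evaluated class can be learned on every example distribution, to any requested accuracy, for all but any requested fraction of targets. Our goal is to prove this theorem from first principles with as little machinery as possible.

### 1.1. This Work: Learning by Inverting a Matrix

We first recall the model. An $s(n)$-represented class $\mathscr C$ is specified by an evaluation rule $E$. Each string $u\in\{0,1\}^{s(n)}$ names the concept $u(x):=E(u,x)\in\{0,1\}$ on $\{0,1\}^n$. The class is *efficiently evaluated* if $E$ runs in time polynomial in $|u|+|x|$.

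**Definition 1 (HeurPAC learning; Nanashima, 2021)** *A learner receives $n$, $s=s(n)$, parameters $\epsilon,\delta,\eta\in(0,1]$, and independent examples $(x,u(x))$ with $x\sim D$. It heurPAC learns $\mathscr C$ if it runs in time $\mathrm{poly}(n,s,\epsilon^{-1},\delta^{-1},\eta^{-1})$ and the following holds for all parameters and all distributions $D$ on $\{0,1\}^n$. For all but at most an $\eta$ fraction of $u\in\{0,1\}^s$, with probability at least $1-\delta$ the output $h$ satisfies*
$$\Pr_{x\sim D}[h(x)\ne u(x)]\le\epsilon .$$
*For learning on a family $\{D_n\}$, this is required only for $D=D_n$. The learner is proper if $h$ is always a concept named by a string in $\{0,1\}^s$.*

Our proof attacks the matrix of labels $\big(u_i(x_j)\big)_{i,j}$ with an *inverter*, where the original proof attacks a generator with a *distinguisher*. A distinguisher supplies a slightly biased prediction, which must then be boosted. An inverter supplies a whole concept, and the learner can check it.

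### 1.2. Comparison with Related Proofs

**The original proof.** Nanashima (2021, Appendix D) takes XORs of labels across both concepts and examples. His proof converts a distinguisher into a predictor and then applies the XOR lemma (Levin, 1987). The two proofs compare as follows.

| Task | Nanashima (2021) | This paper |
|---|---|---|
| Candidate primitive | XOR generators and a universal circuit generator | the matrix of labels |
| Obtaining a hypothesis | hybrid argument, next-bit predictor, averaging | read one row of the preimage |
| Accuracy $\epsilon$ | XOR lemma, derandomization | union bound |
| Heuristic error $\eta$ | hide the target among random concepts | the same |
| Advantage below $2e^{-n}$ | a separate truth-table learner | no separate case |
| Sampleable distributions | distributional one-way functions | no further argument |

**Proofs through extrapolation.** Naor and Rothblum (2006) and Hirahara and Nanashima (2023) solve more general learning problems for sampleable sources when one-way functions do not exist. They rely on distributional inversion (Impagliazzo and Luby, 1989) and universal extrapolation (Impagliazzo and Levin, 1990). These tools require hashing arguments in addition to hardness amplification. We need only an arbitrary preimage, found with inverse-polynomial probability. The survey of Goldberg, Nanashima, and Oliveira (2026) gives a current account of the area, including learners based on reconstruction procedures and the connection between white-box learning and inversion.

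**The ideas we borrow.** None of our ingredients is new.

- Building a primitive from the map that sends a concept to its labels goes back to Blum et al. (1994).
- Treating the examples as auxiliary input is due to Nanashima (2020).
- The union bound over consistent hypotheses is Occam's razor (Blumer et al., 1987).
- Hiding an instance among random ones is the idea behind Yao's amplification of one-way functions (Yao, 1982; see Goldreich, 2001, Section 2.3). Nanashima (2021) already applies it to concepts that share their examples.

These tools can also be composed as black boxes, a route we regard as folklore. One defines the labeling map and its direct product, and proves Yao's theorem with auxiliary input and a variable error parameter. One then applies Occam's razor to the amplified inverter, and uses Markov's inequality to separate bad targets from bad samples.

Our contribution is to replace that chain by a single reduction. Since the learner draws new examples in every trial, the exceptional set in Yao's argument is already a set of *targets*, as Definition 1 requires. The intermediate inverter and the Markov step disappear, and the single parameter $m$ controls $\epsilon$, $\delta$, and $\eta$.

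## 2. Our Results

We use the same primitives as Nanashima (2021). The first was introduced by Ostrovsky and Wigderson (1993). To *invert* a function is to find some preimage of its value on a uniformly random input. Adversaries are randomized and run in polynomial time, and $p$ ranges over positive polynomials.

**Definition 2 (AIOWF)** *Let $f=\{f_z\}_{z\in\{0,1\}^*}$ be a family whose input and output lengths depend only on $|z|$, with $f_z(w)$ computable from $(z,w)$ in polynomial time. It is an auxiliary-input one-way function if, for every adversary and every $p$, there are infinitely many $z$ such that the adversary, given $z$, inverts $f_z$ with probability less than $1/p(|z|)$.*

**Definition 3 (io-OWF)** *Let $g=\{g_N\}_{N\in\mathbb N}$ be polynomial-time computable, with input and output lengths that are polynomials in $N$. It is an infinitely-often one-way function if, for every adversary and every $p$, there are infinitely many $N$ such that the adversary, given $1^N$, inverts $g_N$ with probability less than $1/p(N)$.*

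The main theorem is the following.

**Theorem 4** *Let $\mathscr C$ be an efficiently evaluated class.*

1. *If $\mathscr C$ is not properly heurPAC learnable, then an AIOWF exists.*
2. *If $\mathscr C$ is not properly heurPAC learnable on some polynomial-time sampleable family $\{D_n\}$, then an io-OWF exists.*

A class with no learner has no proper learner. Hence item 1 implies Theorem 6 of Nanashima (2021), and item 2 implies his Theorem 8 and Corollary 9. Item 1 places no restriction on the example distribution, and neither item requires $s(\cdot)$ to be computable or polynomially bounded.

The other principal result of that paper, its Theorem 3, also has a short proof. A random $k$-junta is a function $b(x_{i_1},\dots,x_{i_k})$, where the truth table $b$ and the distinct coordinates $i_1,\dots,i_k$ are uniform and independent. As in the original, the learner knows $k$. It may spend time polynomial in $2^k$, because the representation has at least that length.

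**Theorem 5** *Let $\alpha>0$ be a constant, and suppose $k(n)\ge(\log n)^\alpha$ for all large $n$. Then $k(n)$-juntas are heurPAC learnable on the uniform distribution, with $\epsilon=0$, in time $\eta^{-1}\cdot\mathrm{poly}(n,2^k,\log\delta^{-1})$.*

This includes the original range $k=\Omega(\log n)$. The proofs of Theorems 4 and 5 are independent.

## 3. Discussion and Future Directions

The original proof passes through pseudorandom generators, and so it constructs them directly (Nanashima, 2021, Theorem 30). Our proof goes straight to one-way functions. To obtain generators from it, one must apply the general construction of Håstad et al. (1999). We use that construction nowhere, and we do not revisit the converse implications from cryptography to hardness of learning.

Our primitives have the same auxiliary-input and infinitely-often qualifications as the original ones. The argument does not settle whether standard one-way functions follow from the same assumptions. We also leave open how far the range of $k$ in Theorem 5 can be extended.

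## 4. Overview of Techniques

### 4.1. Weak Cryptography from the Matrix of Labels

Consider an $m\times m$ matrix whose rows are random concepts and whose columns are random examples. Suppose an inverter can, with probability $1/\mathrm{poly}(m)$, find concepts that explain every row. We use one observation twice: $m$ independent draws miss a set of measure $t$ with probability at most $e^{-tm}$.

*The rows control $\eta$.* Call a target bad if the inverter almost never succeeds when that target is placed in a random row. If an $\eta$ fraction of targets were bad, nearly every matrix would contain a bad row. The inverter would then succeed too rarely.

*The columns control $\epsilon$.* A concept with error above $\epsilon$ almost surely disagrees with the target in some column. There are only $2^s$ concepts, so with high probability every concept that explains the target's row is accurate.

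### 4.2. Learning Juntas by Counting Equations

The learner collects the coordinates that occur in nonzero Fourier coefficients of low degree, following Mossel et al. (2004). If it misses a coordinate, then the truth table satisfies many independent linear equations. A random sign vector satisfies $d$ such equations with probability at most $2^{-d}$, an observation usually credited to Odlyzko (1988). This replaces the adaptive restrictions, elusive functions, and minimum-distance bounds of the original proof.

## Organization of Appendices

Appendix A fixes notation. Appendix B contains the entire proof of the main theorem, and Appendix C proves Theorem 5.

## Appendix A. Preliminaries

We write $[m]=\{1,\dots,m\}$, and $\log$ has base 2. We run $E$ under its polynomial time bound with default answer $0$, so that $u(x)$ is a bit for every pair of strings.

For $U=(u_1,\dots,u_m)\in(\{0,1\}^s)^m$ and $X=(x_1,\dots,x_m)\in(\{0,1\}^n)^m$, the *matrix of labels* is
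$$M(U,X)=\big(u_i(x_j)\big)_{i,j\in[m]} .$$

## Appendix B. Weak Cryptography from the Matrix of Labels

### B.1. The Function

Our function is $U\mapsto M(U,X)$. To fit Definitions 2 and 3, we record $(m,n,s)$ in a single length. Write each $N\ge1$ uniquely as
$$N=m^3+mn+s,\qquad m=\lfloor N^{1/3}\rfloor,\quad n\ge0,\quad 0\le s<m .$$
Every triple with $n,s<m$ arises in this way, since then $m^3\le m^3+mn+s<m^3+m^2$. A bar denotes padding with zeros to length $N$.

For $z,w\in\{0,1\}^N$, read $X$ from the first $mn$ bits of $z$ and $U$ from the first $ms$ bits of $w$, and set
$$f_z(w)=\overline{M(U,X)} .$$
For a polynomial-time sampleable family $\{D_n\}$, set
$$g_N(\rho,w)=\big(\overline X,\ \overline{M(U,X)}\big).$$
Here $U$ is read from $w$ as before. The tuple $X$ consists of $m$ samples of $D_n$, generated from disjoint blocks of $\rho$, and $|\rho|$ is a sufficiently large fixed polynomial in $N$. Both $f$ and $g$ are computable in polynomial time.

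### B.2. A Proof of Theorem 4

We prove the contrapositives of both items together. In item 1, assume that $f$ is not an AIOWF and let $D$ be any distribution on $\{0,1\}^n$. In item 2, assume that $g$ is not an io-OWF and let $D=D_n$.

In either case, some adversary inverts with probability at least $1/p(N)$ for all large $N$, when $U$ is uniform and $X\sim D^m$ is independent of $U$. For $g$, this is the assumption itself. For $f$, the bound holds for every sufficiently long $z$, and hence on average over $z=\overline X$.

Any preimage contains a tuple $U'$ with $M(U',X)=M(U,X)$. For $g$, this uses the fact that $X$ is part of the output. Let $A$ be the algorithm that, knowing $(m,n,s)$, pads its input, runs the adversary, and reads off $U'\in(\{0,1\}^s)^m$. When $n,s<m$ we have $m\le N\le2m^3$. So $A$ runs in time $\mathrm{poly}(m)$, and there is an integer constant $c\ge 1$, independent of $D$, such that for all $m>\max\{n,s,c\}$,
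$$\Pr_{U,X,A}\Big[A\big(X,M(U,X)\big)\text{ outputs }U'\text{ with }M(U',X)=M(U,X)\Big]\ \ge\ \frac{2}{m^{c}}. \tag{1}$$

**The learner.** Given $n,s,\epsilon,\delta,\eta$, put
$$r=\left\lceil\frac{n+s+c+3+\lceil\log\delta^{-1}\rceil}{\min\{\epsilon,\eta\}}\right\rceil,\qquad m=r^2 .$$
Then $m>\max\{n,s,c\}$ and $\ln m\le r$.

> **Algorithm 1.** Perform the following trial up to $m^{c+2}$ times.
>
> 1. Draw $m$ new examples $(x_1,y_1),\dots,(x_m,y_m)$, and let $X=(x_1,\dots,x_m)$.
> 2. Choose $i\in[m]$ uniformly, and choose independent uniform $u_l\in\{0,1\}^s$ for all $l\ne i$.
> 3. Form the matrix $Y$ whose row $i$ is $(y_1,\dots,y_m)$ and whose row $l\ne i$ is $(u_l(x_1),\dots,u_l(x_m))$.
> 4. Compute $U'\leftarrow A(X,Y)$. If $M(U',X)=Y$, the trial *succeeds*: output $u'_i$ and halt.
>
> If no trial succeeds, output $0^s$.

The learner is proper and runs in time $\mathrm{poly}(m)=\mathrm{poly}(n,s,\epsilon^{-1},\eta^{-1},\log\delta^{-1})$.

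Let $q(u)$ be the probability that one trial succeeds when the target is $u$. Define the set of *bad* targets and its density by
$$B=\{u\in\{0,1\}^s: q(u)<m^{-c-1}\},\qquad \beta=|B|/2^s .$$

**Few targets are bad.** Run one trial on a uniformly random target $u$, and put $u_i:=u$. Then $Y=M(U,X)$, the pair $(U,X)$ is distributed as in (1), and the trial succeeds exactly when the event in (1) occurs. Call this event $W$. The index $i$ is independent of $U$, $X$, and the coins of $A$, so
$$\frac1m\sum_{l=1}^m\Pr[W\text{ and }u_l\in B]=\Pr[W\text{ and }u_i\in B]=2^{-s}\sum_{u\in B}q(u)\le m^{-c-1}.$$
Either no row is bad or some row is. Therefore
$$\frac2{m^c}\le\Pr[W]\le(1-\beta)^m+\sum_{l=1}^m\Pr[W\text{ and }u_l\in B]\le e^{-\beta m}+\frac1{m^c}.$$
It follows that $\beta\le(c\ln m)/m\le c/r\le\eta$.

**Every other target is learned.** Fix $u\notin B$, and imagine that all $m^{c+2}$ trials are carried out. They are independent, so they all fail with probability at most $(1-m^{-c-1})^{m^{c+2}}\le e^{-m}$.

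A successful trial yields a concept that agrees with $u$ on the $m$ examples of that trial. For a fixed trial and a fixed concept with error above $\epsilon$, such agreement has probability at most $e^{-\epsilon m}$. Take a union bound over the trials and the $2^s$ concepts. The output has error above $\epsilon$ with probability at most
$$e^{-m}+m^{c+2}\,2^s e^{-\epsilon m}\le 2^{s+1}m^{c+2}e^{-\epsilon m}\le\delta .$$
The last step holds because
$$\epsilon m=(\epsilon r)\,r\ge(s+c+3+\log\delta^{-1})\,r\ge(s+1)+(c+2)\ln m+\ln\delta^{-1}.$$

Thus Algorithm 1 properly heurPAC learns $\mathscr C$, on every distribution in item 1 and on $\{D_n\}$ in item 2. ■

## Appendix C. Heuristic PAC Learning $(\log n)^{\Omega(1)}$-Juntas

In this appendix, labels lie in $\{-1,1\}$. The characters $\chi_S(x)=(-1)^{\sum_{j\in S}x_j}$ form an orthonormal basis, and $\widehat F(S)=\mathbb E_x[F(x)\chi_S(x)]$.

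**Proof (Theorem 5)** Fix an integer $a>1/\alpha$. For all large $n$ we have $k>2a$ and $\binom{k-1}{a}\ge(k/2a)^a\ge\log n$. For these $n$, set
$$\ell=\min\left\{k,\ 2a+\left\lceil\frac{\log(k/\eta)}{\log n}\right\rceil\right\},\qquad\text{so that}\qquad n^\ell\le n^{2a+1}k/\eta .$$
For the finitely many remaining $n$, set $\ell=k$.

**The learner.** Let the target be $F(x)=b(x_{i_1},\dots,x_{i_k})$. If $S=\{i_t:t\in T\}$ for some $T\subseteq[k]$, then $\widehat F(S)=\widehat b(T)$. All other coefficients vanish. In particular, every coefficient is an integer multiple of $2^{-k}$.

There are at most $n^\ell$ sets $S$ with $1\le|S|\le\ell$. Estimate their coefficients from $O(4^k(k\log n+\log(2/\delta)))$ examples, and round to the nearest multiple of $2^{-k}$. By Hoeffding's inequality and the union bound, all the rounded values are exact with probability at least $1-\delta/2$.

Let $I$ be the union of the sets whose rounded value is nonzero. Abort if $|I|>k$, which cannot happen when the values are exact. Otherwise, draw $\lceil2^k(k+\log(2/\delta))\rceil$ new examples and output the table of their labels, indexed by $x|_I$. Every index appears with probability at least $1-\delta/2$. The output then equals $F$, provided that $F$ depends only on the coordinates in $I$. The running time is $n^\ell\cdot\mathrm{poly}(n,2^k,\log\delta^{-1})$, which is within the stated bound.

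**Few targets are bad.** It remains to show that, with exact coefficients, $F$ depends only on $I$ for all but an $\eta$ fraction of tables $b$. If $\ell=k$, this holds for every $b$ by the Fourier expansion.

Suppose $\ell<k$, and fix $t\in[k]$. If $i_t\notin I$, then $\widehat b(T)=0$ for every $T\ni t$ with $|T|\le\ell$. These are
$$d=\sum_{j=0}^{\ell-1}\binom{k-1}{j}$$
linear equations in the $2^k$ entries of $b$. They are independent because the characters are orthogonal. By Gaussian elimination, some fixed $d$ entries of a solution are determined by the others. Hence at most $2^{2^k-d}$ sign vectors are solutions, and $\Pr_b[i_t\notin I]\le2^{-d}$.

For $a\le j\le\ell-1-a$ we have $\binom{k-1}{j}\ge\binom{k-1}{a}\ge\log n$. Thus $d\ge(\ell-2a)\log n\ge\log(k/\eta)$. A union bound over $t\in[k]$ shows that $I=\{i_1,\dots,i_k\}$ for all but at most an $\eta$ fraction of tables $b$. ■
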